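# On the Certifiable Radius of Single-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with one hidden layer can classify any separated dataset robustly, yet interval arithmetic may be unable to certify any such network, however wide. We determine whether stronger convex relaxations remove this obstacle. Consider points at mutual distance at least one in a ball of radius $R$ in $\mathbb R^d$. We prove that the largest radius that can always be certified with the triangle relaxation is $R^{-\beta_d}$, up to a factor $O(\log R)$. The exponent is $1/4, 1/2, 3/4, 7/8$ for $d=2,3,4,5$, and $1$ for $d\ge6$. The same limit binds every verifier that bounds hidden units separately by polynomials of fixed degree, including the standard semidefinite relaxation. In contrast, one hidden layer becomes universal, at the full radius and in every dimension, once interval bounds are supplemented by comparisons between pairs of units. For $d\ge2$, one hidden layer is therefore universal for the $k$-neuron relaxation exactly when $k\ge2$.

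## 1 Introduction

Scalable verifiers prove robustness by replacing the activations of a network with a convex outer approximation. Most relax each hidden unit separately [5, 14, 15, 17, 20], while some relax small groups jointly [16]. When such a verifier fails, one may hope that more width or better training would help. This raises a question about expressiveness: *does the architecture contain any network that the verifier can certify?* Two things are needed.

**Criterion 1.** Some network in the architecture classifies the data robustly.

**Criterion 2.** For at least one such network, the verifier can prove it.

Single-hidden-layer (1HL) ReLU networks meet Criterion 1 by universal approximation [8]. Deeper networks meet both criteria, even with interval arithmetic [2, 19]. Mirman, Baader and Vechev [13] showed that 1HL networks with interval arithmetic fail Criterion 2. Their datasets lie on a line, where the triangle relaxation has no difficulty. To our knowledge, it has remained open whether one hidden layer suffices for linear, semidefinite or $k$-neuron relaxations with fixed $k$. We settle this as follows.

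1. **Relaxing units separately is not enough.** Already in the plane, the certifiable radius can be an arbitrarily small fraction of the distance between the data points. This holds for every width and all real weights. In Section 3 we find the exponent of the loss in every dimension. The triangle relaxation attains it, and polynomial bounds of higher degree do not improve it.
2. **Comparing two units is enough.** In Section 4 we add one rule to interval arithmetic: if one pre-activation lies below another throughout the region, then so does its activation. With this rule, 1HL networks can be certified on any finite family of compact convex regions in which oppositely labelled regions are disjoint.

Complete proofs are in the appendices.

## 2 Background

### 2.1 Networks and Data

Let $\psi(a)=\max(0,a)$. A 1HL network is a function
$$f(x)=b+\sum_{j=1}^m w_j\psi(a_j(x)),\qquad a_j(x)=u_j\cdot x-t_j .$$
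An *$R$-dataset* consists of points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$, such that $\|x_i\|\le R$ and $\|x_i-x_j\|\ge1$ for $i\ne j$. Norms are Euclidean, and $B(x,\varepsilon)$ is a closed ball.

A verifier *certifies $f$ at radius $\varepsilon$* if it proves $y_if>0$ on every $B(x_i,\varepsilon)$. Criterion 1 holds for all $\varepsilon<1/2$.

### 2.2 Verifiers

Fix a compact convex region $B$ with label $y$. A relaxation introduces variables $v_j$ for the activations. It succeeds if $y(b+\sum_jw_jv_j)$ is positive on its feasible set.

**Intervals.** The constraints are $\psi(\min_Ba_j)\le v_j\le\psi(\max_Ba_j)$.

**Triangle relaxation** [5]. There must be an $x\in B$ such that each $(a_j(x),v_j)$ lies in the convex hull of the graph of $\psi$ over $a_j(B)$.

**$k$-neuron relaxation** [16, 17]. There must be an $x$ such that, for every set $J$ of at most $k$ units, $(x,v_J)$ lies in the convex hull of $\{(z,\psi(a_J(z))):z\in B\}$.

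To treat verifiers that handle units separately all at once, we use the following notion.

**Definition.** A *degree-$r$ certificate* on $B$ is a list of polynomials $p_1,\dots,p_m$ in $x$, of degree at most $r$, such that on $B$
$$p_j\le y\,w_j\psi(a_j)\ \text{ for all } j,\qquad yb+\sum_jp_j>0 .$$

The polynomials may depend on the whole network and the region, and we ignore the cost of finding or checking them. If the triangle or 1-neuron relaxation succeeds, there is a degree-1 certificate. If the semidefinite relaxation of [14] succeeds, there is a degree-2 certificate. Appendix D verifies both statements.

## 3 Verifiers That Relax Units Separately

Put
$$\beta_d=\min\Big\{\frac{d-1}4,\ \frac{d+2}8,\ 1\Big\}.$$

**Theorem 1 (Impossibility).** Let $d\ge2$ and $r\ge1$. There are $C$ and $R_0$, depending only on $d$ and $r$, with the following property. For every $R\ge R_0$ there is an $R$-dataset for which no 1HL network has degree-$r$ certificates on all the balls of radius
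$$\varepsilon=C\,R^{-\beta_d}\log R .$$

**Theorem 2 (Matching guarantee).** Let $d\ge2$. There is $c>0$, depending only on $d$, with the following property. For every $R\ge1$ and every $R$-dataset of $n$ points, the triangle relaxation certifies some 1HL network of width at most $(d+1)n$ at radius
$$\varepsilon=c\,R^{-\beta_d}.$$

Certificates restrict to subsets, so for fixed $d$ the same exponents hold for $\ell_\infty$ perturbations. For $d=1$ there is no loss: placing all kinks between the balls makes the triangle relaxation exact for every $\varepsilon<1/2$.

**Remark 1.** Intervals alone can always certify any $\varepsilon<1/(4R)$. Order the points by increasing norm and classify the first with the bias. For $i\ge2$, use the unit with $u_i=x_i/\|x_i\|$ and $t_i=\|x_i\|-1/(4R)$. For $j<i$, separation gives $u_i\cdot x_j\le\|x_i\|-1/(2R)$. The unit therefore vanishes on all earlier balls and is positive on its own. Choosing the output weights in turn, large enough and of sign $y_i$, certifies every ball. Thus for $d\ge6$, certificates of any fixed degree improve on the worst-case radius of interval arithmetic by at most a factor $O(\log R)$.

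### 3.1 Intuition for Theorems 1 and 2

Consider a weighted sum of the certified margins over the data. Each unit adds a *signal*, its correlation with the labels. It also subtracts a *relaxation gap* on balls that its kink passes through. The gaps are non-negative, so those of different units cannot cancel. If every possible unit loses at least as much as it adds, no network is certified.

Our dataset has this property. It consists of collinear triples, labelled $+,-,+$ or $-,+,-$ at random, and placed tangentially on concentric spheres. A hyperplane that cuts off a cap of base radius $L$ meets the spheres at an angle of about $L/R$. It crosses about
$$T(L)=L^{d-2}(1+L^2/R)$$
triples. Because the signs are random, its signal is about $(L/R)\sqrt{T(L)}$. It passes within $\varepsilon$ of about $T(L)\,\varepsilon R/L$ points, and each costs about $\varepsilon$. The gap dominates when
$$\varepsilon\gtrsim (L/R)\,T(L)^{-1/4}.$$
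The right side is largest at $L=R$ for $d\le4$, at $L=\sqrt R$ for $d=5$, and at $L=1$ for $d\ge6$. This gives $\beta_d$.

For Theorem 2, convex duality shows that an obstruction of this kind is the only possible one. A second-moment estimate over hyperplanes, weighted to select the scale $L$, then rules it out at smaller radii.

## 4 Verifiers That Compare Units

Theorem 1 concerns verifiers that may know each unit very accurately but never relate two units directly. We now consider a verifier with the opposite strengths. The *order relaxation* on $B$ is the polytope
$$P(B)=\Big\{v\in\mathbb R^m:\ \psi(\min_Ba_j)\le v_j\le\psi(\max_Ba_j),\quad v_j\le v_l\ \text{ whenever } a_j\le a_l\text{ on }B\Big\}.$$
It is sound because $\psi$ is non-decreasing. It has $O(m^2)$ constraints, each obtained by maximising one affine function over $B$.

**Theorem 3 (Universality).** Let $B_1,\dots,B_n\subset\mathbb R^d$ be non-empty labelled compact convex sets, with oppositely labelled sets disjoint. Then some 1HL network is certified on every $B_i$ by the order relaxation.

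Suppose further that the sets are axis-parallel boxes in $[-1,1]^d$, and that oppositely labelled boxes are at $\ell_\infty$ distance at least $\gamma\in(0,1]$. Then the hidden layer can be chosen to depend only on $d$ and $\gamma$, with width at most $(C/\gamma)^{d+2}$ for an absolute constant $C$.

In particular, every $R$-dataset can be certified at every radius below $1/2$. The 2-neuron relaxation implies all the constraints of $P(B)$, so Theorems 1 and 3 give an exact threshold.

**Corollary 1.** Let $d\ge2$ and $0<\varepsilon<1/2$. The $k$-neuron relaxation certifies some 1HL network at radius $\varepsilon$ on every finite 1-separated dataset in $\mathbb R^d$ if and only if $k\ge2$.

**Remark 2.** Any hidden layer that depends only on $d$ and $\gamma$ needs at least $(2/\gamma)^d-1$ units, even without certification. Affine functions of its features must shatter a grid of spacing $\gamma$.

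### 4.1 Proof Sketch of Theorem 3

Take a unit $\psi(z\cdot x-t)$ for each integer vector $z$ in a large ball and each $t$ in a fine grid. If no output weights work, then some mixture of feasible points of positive regions equals a mixture of feasible points of negative regions.

For each $z$, let $G(z)$ be the first threshold $t$ at which this common vector vanishes. Since all coordinates are non-negative, $G(z)$ is attained both by a positive region and by a negative region. Let $e$ be an integer vector separating these two regions. The order constraints of the first bound $G(z+e)$ from below, and those of the second bound $G(z-e)$. Together they force a second difference of $G$ to be bounded away from zero at every $z$. This is incompatible with the linear growth of $G$.

## 5 Related Work

The closest result is the one-hidden-layer theorem of Mirman, Baader and Vechev [13]. It gives $O(1/\varepsilon)$ points on a line that defeat interval arithmetic. Theorem 1 covers much stronger verifiers, for which no such one-dimensional example exists. Universality for interval-certified networks of greater depth is due to Baader, Mirman and Vechev [2] and Wang et al. [19].

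Salman et al. [15] study the gap of single-neuron relaxations on given networks. Baader et al. [3] prove that such relaxations cannot give *exact* bounds for any network that represents certain multivariate piecewise linear functions exactly. This does not preclude certified classification, where only a sign is prescribed. Mao, Zhang and Vechev [10] recover exact bounds from multi-neuron relaxations of augmented networks, using groups whose size may grow with the problem. Theorem 3 uses only pairs, in every dimension. Intervals combined with order relations are familiar in program analysis as the pentagon domain [9].

Our proofs use several existing techniques. Foong et al. [6] bound the predictive variance of shallow mean-field Bayesian networks by proving an inequality for one unit and summing it over the layer. We sum relaxation gaps in the same way. The thinning in Lemma 2 follows Matérn [11], and the affine bounds in Lemma 3 are essentially those of symbolic interval analysis [18]. Lemma 4 adapts second-moment methods for half-space discrepancy [1, 4] and projections [7]. We add an exponential weight, which produces the regimes $d\ge5$.

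## 6 Conclusions

Whether one hidden layer suffices for certification depends on whether the verifier relates different units. Without such relations, neither width nor polynomial bounds of fixed degree prevent a polynomial loss of radius. With pairwise comparisons there is no loss.

A logarithmic factor separates Theorems 1 and 2. Theorem 1 guarantees one uncertified point, not a constant fraction, and it does not cover adaptive branch-and-bound. Theorem 3 gives no bound on the output weights, and we do not study whether training finds them.

## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

[2] M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. *ICLR*, 2020.

[3] M. Baader, M. N. Müller, Y. Mao, M. Vechev. Expressivity of ReLU-networks under convex relaxations. *ICLR*, 2024.

[4] B. Chazelle, J. Matoušek, M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete & Computational Geometry*, 1995.

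[5] R. Ehlers. Formal verification of piece-wise linear feed-forward neural networks. *ATVA*, 2017.

[6] A. Y. K. Foong, D. R. Burt, Y. Li, R. E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020.

[7] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

[8] M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

[9] F. Logozzo, M. Fähndrich. Pentagons: a weakly relational abstract domain for the efficient validation of array accesses. *Science of Computer Programming*, 2010.

[10] Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.

[11] B. Matérn. *Spatial Variation*. 1960.

[12] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

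[13] M. Mirman, M. Baader, M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235.

[14] A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2018.

[15] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.

[16] G. Singh, R. Ganvir, M. Püschel, M. Vechev. Beyond the single neuron convex barrier for neural network certification. *NeurIPS*, 2019.

[17] C. Tjandraatmadja, R. Anderson, J. Huchette, W. Ma, K. Patel, J. P. Vielma. The convex relaxation barrier, revisited. *NeurIPS*, 2020.

[18] S. Wang, K. Pei, J. Whitehouse, J. Yang, S. Jana. Formal security analysis of neural networks using symbolic intervals. *USENIX Security*, 2018.

[19] Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. *POPL*, 2022.

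[20] H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. *NeurIPS*, 2018.

---

## A Proofs of Theorems 1 and 2

In Appendices A and B we fix $d\ge2$ and write $\beta=\beta_d$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

### A.1 Preliminary Lemmas

The four lemmas below are proved in Appendix B. Write $\langle g\rangle_{x,\delta}$ for the average of $g$ over $B(x,\delta)$.

**Lemma 1 (Gap of one unit).** For each $r\ge1$ there is $\eta=\eta(d,r)>0$ with the following property. Let $a$ be affine with unit gradient and $|a(x_0)|\le3\delta$. If $p$ has degree at most $r$ and $p\ge\psi(a)$ on $B(x_0,4\delta)$, then $\langle p-\psi(a)\rangle_{x_0,\delta}\ge\eta\delta$.

For a dataset with weights $\lambda_i$, define
$$F(u,t)=\sum_iy_i\lambda_i\psi(u\cdot x_i-t),\qquad N_\pm(u,t;s)=\#\{i:y_i=\pm1,\ |u\cdot x_i-t|\le s\}.$$

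**Lemma 2 (Hard dataset).** For every $\eta>0$ there are $A$ and $R_0$ with the following property. Let $R\ge R_0$ and $\delta=AR^{-\beta}\log R$. There is a non-empty $(R+1)$-dataset with weights $\lambda_i\in\{1,2\}$ such that $\sum_iy_i\lambda_i=0$ and, for all unit vectors $u$ and all $t\in\mathbb R$,
$$|F(u,t)|\le\eta\delta\min_\pm N_\pm(u,t;2\delta).\tag{1}$$

**Lemma 3 (Duality).** Suppose that the triangle relaxation certifies no 1HL network of width at most $(d+1)n$ at radius $\varepsilon$. Then there are $z_i\in B(x_i,\varepsilon)$ and $\lambda_i\ge0$, not all zero, such that for all $u\in\mathbb R^d$ and $t\in\mathbb R$,
$$\Big|\sum_iy_i\lambda_i\psi(u\cdot z_i-t)\Big|\le2\varepsilon\|u\|\sum_i\lambda_i\mathbf 1\big[|u\cdot z_i-t|\le2\varepsilon\|u\|\big].\tag{2}$$

**Lemma 4 (Discrepancy).** Let $R\ge1$. Let $z_1,\dots,z_n$ have norm at most $2R$ and mutual distance at least $1/2$. If (2) holds with $\lambda_i\ge0$ not all zero, then $\varepsilon\ge cR^{-\beta}$.

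### A.2 Proof of Theorem 1

Take $\eta$ from Lemma 1. Apply Lemma 2 with $R-1$ in place of $R$, and let $\delta$ be the resulting scale. Suppose that a network has a degree-$r$ certificate $(p_{ij})_j$ on each ball $B(x_i,4\delta)$. Abbreviate $\langle\cdot\rangle_{x_i,\delta}$ to $\langle\cdot\rangle_i$. Since $\sum_iy_i\lambda_i=0$,
$$0<\sum_i\lambda_i\Big\langle y_ib+\sum_jp_{ij}\Big\rangle_i=\sum_j\sum_i\lambda_i\langle p_{ij}\rangle_i.\tag{3}$$
We show that every inner sum on the right is non-positive.

If $u_j=0$ or $w_j=0$, this follows from $\sum_iy_i\lambda_i=0$. Otherwise rescale so that $\|u_j\|=1$, and write
$$\sum_i\lambda_i\langle p_{ij}\rangle_i=w_j\sum_iy_i\lambda_i\langle\psi(a_j)\rangle_i-\sum_i\lambda_i\big\langle y_iw_j\psi(a_j)-p_{ij}\big\rangle_i .$$
The first sum on the right is an average of $F(u_j,t)$ over values $|t-t_j|\le\delta$. By (1), the first term is at most $|w_j|\eta\delta\min_\pm N_\pm(u_j,t_j;3\delta)$.

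Every term of the second sum is non-negative. If $y_iw_j<0$ and $|a_j(x_i)|\le3\delta$, Lemma 1 applied to $-p_{ij}/|w_j|$ shows that the term is at least $|w_j|\eta\delta$. There are at least $\min_\pm N_\pm(u_j,t_j;3\delta)$ such indices $i$. The inner sum is therefore non-positive, contradicting (3). The failure persists at every radius larger than $4\delta$. ∎

### A.3 Proof of Theorem 2

Suppose that no network of the stated width is certified at some radius $\varepsilon\le1/4$. The points $z_i$ of Lemma 3 then satisfy the hypotheses of Lemma 4, so $\varepsilon\ge cR^{-\beta}$. Hence the radius $\min(1/4,c/2)R^{-\beta}$ can be certified. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

By translation and scaling, take $x_0=0$ and $\delta=1$. Suppose that the gap tends to zero along a sequence of admissible pairs $(p,a)$.

The functions $a$ range over a compact set. The polynomials are non-negative on the unit ball and have bounded integrals there, so they are bounded in the finite-dimensional space of polynomials of degree at most $r$. A subsequential limit satisfies $p\ge\psi(a)$ on $B(0,4)$ and $p=\psi(a)$ on $B(0,1)$.

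Thus $p$ agrees with $0$ or with $a$ on an open set, and hence everywhere. But $a$ takes both signs on $B(0,4)$, so neither $0$ nor $a$ dominates $\psi(a)$ there. ∎

### B.2 Proof of Lemma 2

We use the bounded differences inequality [12]. If $Y$ is a function of $M$ independent variables, each of which can change it by at most $D$, then
$$\Pr(|Y-\mathbb EY|\ge s)\le2\exp\big(-2s^2/(MD^2)\big).$$
Let $A\ge1$, to be chosen later. Take $R$ large enough that $4/R\le\delta\le1$. The constants $c,C$ will not depend on $A$ or $\eta$.

**Construction.** Let $S_\rho$ be the sphere of radius $\rho$ about the origin, for $\rho\in\{R,R-2,R-4,\dots\}\cap[R/2,R]$. Partition each sphere into cells of bounded diameter, each with at least twice the area of a cap of chordal radius 3. The Voronoi cells of a maximal separated set have these properties if the separation is a large enough constant. Each cell is within distance 3 of boundedly many others.

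Independently in each cell, draw a uniform *centre* $x$ and a uniform sign $\zeta$. Keep the centre if no other centre on the same sphere lies within distance 3. Given its position, a centre is kept with probability at least $c$, since each neighbouring cell avoids the forbidden cap with probability at least $1/2$.

For each kept centre take a unit vector $v\perp x$, by a fixed measurable rule. Add $x$ to the dataset with label $\zeta$ and weight 2. Add $x\pm v$ with label $-\zeta$ and weight 1.

The three points have norms in $[\rho,\rho+1/R]$, so the result is an $(R+1)$-dataset with $\sum_i y_i\lambda_i=0$. The triple contributes
$$-\zeta\,\big(|u\cdot v|-|u\cdot x-t|\big)_+\tag{4}$$
to $F(u,t)$. Both sides of (1) are therefore invariant under $(u,t)\mapsto(-u,-t)$. Also $F=0$ for $t\ge R+1/R$. It suffices to treat $0\le t\le R+1/R$.

Fix such a $t$ and a unit vector $u$. Define
$$h=(R-t)_+,\qquad L=\sqrt{R(h+\delta)}\in[1,2R],\qquad \kappa=\frac L{\delta R},\qquad X=(1+h)\,\delta R\,L^{d-3}.$$
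Let $Y_\pm$ count the kept centres of label $\pm1$ with $|u\cdot x-t|\le\delta$.

**Step 1: the expected count.** For $I\subset[-\rho,\rho]$, the set $\{x\in S_\rho:u\cdot x\in I\}$ has area
$$|S^{d-2}|\,\rho\int_I(\rho^2-s^2)^{(d-3)/2}\,ds.\tag{5}$$
Take $I=[t-\delta,t-\delta/2]$ and any of the at least $c(1+h)$ spheres with $\rho\ge R-h/2$. For $s\in I$,
$$(h+\delta)/4\le\rho-s\le h+\delta,\qquad R/4\le\rho+s\le2R .$$
Each such zone therefore has area at least $c\delta RL^{d-3}$. Hence $\mathbb EY_\pm\ge cX$.

**Step 2: the cells that matter.** Let $x_\perp$ be the component of $x$ orthogonal to $u$. For $x\in S_\rho$ and any unit tangent vector $v$ at $x$,
$$|u\cdot v|\le\|x_\perp\|/\rho,\qquad \|x_\perp\|^2\le2R\big(h+|u\cdot x-t|\big).\tag{6}$$
Call $x$ *active* if $|u\cdot x-t|\le\max(\delta,\|x_\perp\|/\rho)$. For an active point, (6) gives $\|x_\perp\|^2\le2L^2+4\|x_\perp\|$, so $\|x_\perp\|\le CL$. Only active centres contribute to $Y_\pm$ or $F$. By (4), each contributes at most $CL/R=C\kappa\delta$ to $F$ in absolute value.

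Call a cell *relevant* if it is within distance 3 of an active point of its sphere, and let $M$ be the number of relevant cells. The quantities $Y_\pm$ and $F$ depend only on these cells.

Every point of a relevant cell is joined to an active point by a geodesic of bounded length, along which $\|x_\perp\|\le CL$. By the first inequality in (6), the whole cell satisfies
$$\|x_\perp\|\le CL,\qquad|u\cdot x-t|\le\delta+CL/R .$$
At most $C(1+h)$ spheres contain active points. For $d\ge3$, formula (5) therefore gives $M\le CX(1+\kappa)$. For $d=2$, the relevant cells lie in a rectangle with sides $CL$ and $C$. Their Voronoi generators are 2-separated, so $M\le CL$.

**Step 3: the choice of exponent.** We claim that $X\ge1$ and
$$M(1+\kappa)^2\le\frac{CX^2}{A\log R}.\tag{7}$$
Note that $1+h\ge\max(1,L^2/R)$.

For $d\ge3$, we have $X\ge\delta R\ge A\log R$ and
$$X/\kappa^3\ge\delta^4\cdot R^4L^{d-6}\max(1,L^2/R).$$
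The factor multiplying $\delta^4$ is a monomial in $L$ on each of $[1,\sqrt R]$ and $[\sqrt R,2R]$. Its values at the three endpoints are $R^4$, $R^{(d+2)/2}$ and $2^{d-4}R^{d-1}$. It is therefore at least $cR^{4\beta}$, which gives $X/\kappa^3\ge cA\log R$. Hence $(1+\kappa)^3\le CX/(A\log R)$, and (7) follows.

For $d=2$, we have $\beta=1/4$ and $X\ge\delta\max(L,R/L)\ge\delta L^{1/2}R^{1/4}$. Thus
$$X^2\ge AL\log R,\qquad X^2/\kappa^2\ge\delta^4R^2\ge cAL\log R .$$
Together with $M\le CL$, these give (7).

**Step 4: concentration.** Redrawing one cell changes $Y_\pm$ by at most $C$. By Step 1 and (7), there is $c_1>0$ such that
$$\Pr\big(\min_\pm Y_\pm<c_1X\big)\le4R^{-cA}.$$
Given all centres, $F$ is a sum of at most $M$ independent symmetric terms bounded by $C\kappa\delta$. Using (7) again,
$$\Pr\big(|F|>\tfrac12c_1\eta\delta X\big)\le2R^{-c\eta^2A}.$$

Take a net of mesh $R^{-d-3}$ in the set of pairs $(u,t)$. It has at most $R^C$ elements. If $A$ is large in terms of $d$ and $\eta$, some outcome avoids both bad events at every net point. In particular, its dataset is non-empty.

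Now move from an arbitrary pair $(u,t)$ to the nearest net point, and let $X$ be the value there. Each $u\cdot x_i-t$ changes by at most $CR^{-d-2}\le\delta$, so $N_\pm(u,t;2\delta)\ge c_1X$. There are at most $CR^d$ data points, so $F$ changes by at most $CR^{-2}$. Since $\delta X\ge1/R$, this is at most $\frac12c_1\eta\delta X$ for large $R$. Hence $|F(u,t)|\le c_1\eta\delta X$, which proves (1). ∎

### B.3 Proof of Lemma 3

Write $B_i=B(x_i,\varepsilon)$. For $a(x)=u\cdot x-t$ and $\sigma\in\{\pm1\}$, define an affine minorant $p_i^{a,\sigma}$ of $\sigma y_i\psi(a)$ on $B_i$ as follows.

- If $a\ge0$ throughout $B_i$, or $a\le0$ throughout $B_i$, take the affine function that equals $\sigma y_i\psi(a)$ there.
- Otherwise $|a|\le2\varepsilon\|u\|$ on $B_i$. Take the constant $0$ if $\sigma y_i=1$, and the constant $-2\varepsilon\|u\|$ if $\sigma y_i=-1$.

The triangle constraints imply these bounds. For every $z\in B_i$,
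$$\sigma y_i\psi(a(z))-p_i^{a,\sigma}(z)\le2\varepsilon\|u\|\,\mathbf 1\big[|a(z)|\le2\varepsilon\|u\|\big].\tag{8}$$

Consider the $(d+1)n$-dimensional space of $n$-tuples of affine functions. Let $\mathcal C$ be the convex cone generated by the tuples $(p_i^{a,\sigma})_i$. Let $\mathcal O$ be the open convex cone of tuples with $p_i>0$ on $B_i$ for every $i$.

By Carathéodory's theorem, a point of $\mathcal C\cap\mathcal O$ would give a certified network of width at most $(d+1)n$. The cones are therefore disjoint. Hence some non-zero linear functional $\sum_i\Lambda_i(p_i)$ is non-positive on $\mathcal C$ and non-negative on the closure of $\mathcal O$.

Each $\Lambda_i$ is non-negative on affine functions that are non-negative on $B_i$. Since $B_i$ is compact and convex, $\Lambda_i(p)=\lambda_ip(z_i)$ for some $\lambda_i\ge0$ and $z_i\in B_i$. Thus $\sum_i\lambda_ip_i^{a,\sigma}(z_i)\le0$. Combining this with (8) for both signs $\sigma$ gives (2). ∎

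### B.4 Proof of Lemma 4

Set $L=R$ if $d\le4$, $L=\sqrt R$ if $d=5$, and $L=1$ if $d\ge6$. Since $L/R\ge R^{-\beta}$, we may assume $\varepsilon\le L/R$.

Fix a non-zero smooth real function $\phi$ supported in $[-1,1]$. Define
$$S(u,t)=\sum_iy_i\lambda_i\,e^{u\cdot z_i/L}\phi(u\cdot z_i-t),\qquad \mathcal E=\mathbb E_{u\sim\mathcal N(0,I)}\int S(u,t)^2\,dt .$$
We bound $\mathcal E$ from both sides. Write
$$\Delta_{ij}=z_i-z_j,\qquad q_{ij}=\frac{z_i+z_j}L,\qquad \ell_i=\frac{\|z_i\|^2}L,\qquad \mu_i=\lambda_ie^{\|z_i\|^2/L^2}.$$
Then $q_{ij}\cdot\Delta_{ij}=\ell_i-\ell_j$. Completing the square gives, for $\xi\sim\mathcal N(0,I)$ and any function $g$ of at most exponential growth,
$$\lambda_i\lambda_j\,\mathbb E\big[e^{u\cdot q_{ij}}g(u)\big]=\mu_i\mu_j\,e^{-\|\Delta_{ij}\|^2/(2L^2)}\,\mathbb E\,g(q_{ij}+\xi).\tag{9}$$

**Step 1: lower bound.** By Plancherel's identity in $t$ and (9),
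$$\mathcal E=\frac1{2\pi}\int|\hat\phi(\nu)|^2\sum_{i,j}\big(y_i\mu_ie^{\mathrm i\nu\ell_i}\big)\overline{\big(y_j\mu_je^{\mathrm i\nu\ell_j}\big)}\;e^{-(\nu^2+L^{-2})\|\Delta_{ij}\|^2/2}\,d\nu .$$
The Gaussian kernel matrix is positive semidefinite for every $\nu$. By separation, its off-diagonal row sums are at most $1/2$ once $|\nu|$ exceeds a constant $\nu_0(d)$. For such $\nu$ the double sum is at least $\|\mu\|^2/2$. Since $\hat\phi$ is analytic and non-zero, it has positive $L^2$ mass on $|\nu|>\nu_0$. Therefore
$$\mathcal E\ge c\|\mu\|^2.\tag{10}$$

**Step 2: upper bound.** The function $g_t(s)=e^{s/L}\phi(s-t)$ satisfies
$$g_t(s)=\int g_t''(\tau)\psi(s-\tau)\,d\tau,\qquad|g_t''(\tau)|\le Ce^{\tau/L}\mathbf 1[|\tau-t|\le1].$$
Put $\omega=2\varepsilon\|u\|$. Integrating (2) against $|g_t''|$ gives
$$|S(u,t)|\le C\omega^2e^{\omega}\sum_i\lambda_ie^{u\cdot z_i/L}\,\mathbf 1\big[|u\cdot z_i-t|\le1+\omega\big].$$
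The intervals for $i$ and $j$ overlap in length at most $2(1+\omega)$, and only if $|u\cdot\Delta_{ij}|\le2+2\omega$. Hence
$$\int S(u,t)^2dt\le C\omega^4e^{5\omega}\sum_{i,j}\lambda_i\lambda_j\,e^{u\cdot q_{ij}}e^{-|u\cdot\Delta_{ij}|}.$$

Now apply (9). Since $\varepsilon\le1$ and $\varepsilon\|q_{ij}\|\le4$, at $u=q_{ij}+\xi$ we have
$$\omega^4e^{5\omega}\le C\varepsilon^4(1+\|q_{ij}\|)^4e^{\|\xi\|^2/4}.$$
Up to a constant, the last factor changes the law of $\xi$ to $\mathcal N(0,2I)$. With $Z\sim\mathcal N(0,1)$, we obtain
$$\mathcal E\le C\varepsilon^4\sum_{i,j}\mu_i\mu_jH_{ij},\tag{11}$$
where
$$H_{ij}=(1+\|q_{ij}\|)^4\,e^{-\|\Delta_{ij}\|^2/(2L^2)}\;\mathbb E\exp\Big(-\big|\ell_i-\ell_j+\sqrt2\|\Delta_{ij}\|Z\big|\Big).$$

**Step 3: row sums of $H$.** Fix $i$ and let $\rho=L+\|z_i\|\le3R$. Then $1+\|q_{ij}\|\le2(\rho/L)(1+\|\Delta_{ij}\|/L)$.

Group the indices $j\ne i$ according to $D/2\le\|\Delta_{ij}\|<D$, for $D=1,2,4,\dots$. Within a group, the density of $\ell_i-\ell_j+\sqrt2\|\Delta_{ij}\|Z$ at a point $s$ is at most $CD^{-1}e^{-|\ell_i-\ell_j|/(4D)}e^{|s|/4}$. Integrating against $e^{-|s|}$ gives
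$$H_{ij}\le C(\rho/L)^4\,e^{-D^2/(16L^2)}\,D^{-1}e^{-|\ell_i-\ell_j|/(4D)}.$$

We claim that
$$\sum_{j:\|\Delta_{ij}\|<D}e^{-|\ell_i-\ell_j|/(4D)}\le CD^{d-1}(1+DL/\rho).\tag{12}$$
If $\|z_i\|\le L$, then $L/\rho\ge1/2$, and (12) holds because there are at most $CD^d$ terms.

Otherwise $\|z_i\|\ge\rho/2$. For an integer $k\ge1$, the condition $|\ell_i-\ell_j|\le kD$ then implies $\big|\|z_j\|-\|z_i\|\big|\le2kDL/\rho$. Any sphere meets a ball of radius $2D$ in area at most $CD^{d-1}$. Comparing volumes with the disjoint open balls of radius $1/4$ about the points, at most $CkD^{d-1}(1+DL/\rho)$ indices in the sum satisfy the condition. Summing over $k$ with weights $e^{-(k-1)/4}$ proves (12).

Including the diagonal term, we get
$$\sum_jH_{ij}\le C(\rho/L)^4\Big[1+\sum_De^{-D^2/(16L^2)}\big(D^{d-2}+D^{d-1}L/\rho\big)\Big].$$
The right side increases with $\rho$, so we may set $\rho=3R$. The three choices of $L$ then give:

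- for $d\le4$ and $L=R$, at most $CR^{d-1}$;
- for $d=5$ and $L=\sqrt R$, at most $CR^2(L^3+L^5/R)\le CR^{7/2}$;
- for $d\ge6$ and $L=1$, at most $CR^4$.

In each case the bound is $CR^{4\beta}$. The matrix $H$ is symmetric with non-negative entries, so its operator norm is at most its largest row sum. Now (10) and (11) give $c\le C\varepsilon^4R^{4\beta}$. ∎

## C Proof of Theorem 3

If only one label occurs, a constant network suffices, so assume that both occur. Let all regions lie in $B(0,R)$.

Two disjoint compact convex sets can be strictly separated by a rational vector, and hence by an integer vector. There are therefore $K\ge1$ and $\gamma>0$ with the following property. For each positive $B_i$ and negative $B_j$, some $e=e_{ij}\in\mathbb Z^d$ satisfies
$$1\le\|e\|\le K,\qquad\min_{B_i}e\cdot x-\max_{B_j}e\cdot x\ge\gamma\|e\|.\tag{13}$$
In the case of boxes, we may take signed coordinate vectors, $K=1$, $R=\sqrt d$ and the given $\gamma$.

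**The hidden layer.** Put $\tau=\gamma/4$ and $\varrho=4KR/\gamma+2K$. Let $t_*$ be the least multiple of $\tau$ strictly larger than $R\varrho$. Use the units $\psi(z\cdot x-t)$ indexed by
$$z\in U=\mathbb Z^d\cap B(0,\varrho),\qquad t\in T=\tau\mathbb Z\cap[-t_*,t_*].$$

For boxes, $|U|$ is at most the volume of a ball of radius $\varrho+\sqrt d/2$. This is at most $(C/\gamma)^d$ for an absolute constant $C$. Also $|T|\le Cd/\gamma^2$. Since $d\le2^d$, the width is as claimed.

It remains to show that the compact convex sets
$$\operatorname{conv}\bigcup_{y_i=1}P(B_i)\qquad\text{and}\qquad\operatorname{conv}\bigcup_{y_j=-1}P(B_j)$$
are disjoint. A strictly separating affine function then supplies the output weights and the bias.

Suppose instead that
$$\sum_{i\in I_+}\lambda_iv^i=\sum_{j\in I_-}\lambda_jv^j,\tag{14}$$
where $I_+$ and $I_-$ are non-empty sets of positive and negative indices, all coefficients are strictly positive, and $v^i\in P(B_i)$.

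**Vanishing thresholds.** By the order constraints, $v^i(z,t)$ is non-increasing in $t$. By the interval constraints, it is non-negative, positive at $t=-t_*$, and zero for $t\ge R\|z\|$. Define
$$s_i(z)=\min\{t\in T:v^i(z,t)=0\}.$$
Then $-t_*<s_i(z)<R\|z\|+\tau$. Since $v^i(0,t)=\psi(-t)$, we also have $s_i(0)=0$.

A sum of non-negative terms vanishes only when every term does. Hence (14) implies
$$\max_{i\in I_+}s_i(z)=\max_{j\in I_-}s_j(z)=:G(z)\qquad\text{for all }z\in U.$$

**Comparing directions.** We claim that whenever $z,z+e\in U$,
$$s_i(z+e)>s_i(z)+\min_{B_i}e\cdot x-\tau.\tag{15}$$
Let $t=s_i(z)-\tau\in T$ and $t'=s_i(z+e)$. If (15) fails, then $z\cdot x-t\le(z+e)\cdot x-t'$ on $B_i$. The order constraint gives $v^i(z,t)\le v^i(z+e,t')=0$. This contradicts the minimality of $s_i(z)$.

**A maximum principle.** Let $\alpha=\gamma/(4K)$, and let $z$ maximise $G(z)-\alpha\|z\|^2$ over $U$. Comparison with the origin gives
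$$\alpha\|z\|^2\le G(z)<R\|z\|+\tau .$$
Since $z=0$ or $\|z\|\ge1$, it follows that $\|z\|\le(R+\tau)/\alpha=\varrho-K$.

Choose $i\in I_+$ and $j\in I_-$ with $s_i(z)=s_j(z)=G(z)$, and let $e=e_{ij}$. Both $z+e$ and $z-e$ lie in $U$. Apply (15) to $i$ with $e$, and to $j$ with $-e$. By (13),
$$G(z+e)+G(z-e)-2G(z)>\gamma\|e\|-2\tau\ge\tfrac12\gamma\|e\|.$$
On the other hand, the maximality of $z$ gives
$$G(z+e)+G(z-e)-2G(z)\le2\alpha\|e\|^2\le\tfrac12\gamma\|e\|.$$
This contradiction rules out (14). ∎

## D Relaxations Covered by Degree-$r$ Certificates

Let $\mathcal M$ be the compact convex set of vectors of moments, up to order $r$, of probability measures on $B$. For $\mathbf m\in\mathcal M$, let $g_j(\mathbf m)$ be the minimum of $\int yw_j\psi(a_j)\,d\nu$ over measures $\nu$ with moments $\mathbf m$.

The function $g_j$ is convex and lower semicontinuous. Its affine minorants correspond exactly to the polynomial minorants of $yw_j\psi(a_j)$ on $B$ of degree at most $r$. By the minimax theorem, taking the supremum over such minorants,
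$$\sup_{p_1,\dots,p_m}\ \min_B\Big(yb+\sum_jp_j\Big)=\min_{\mathbf m\in\mathcal M}\Big(yb+\sum_jg_j(\mathbf m)\Big).$$

Suppose that there is no degree-$r$ certificate. Then there are probability measures $\nu_1,\dots,\nu_m$ on $B$, sharing their moments up to order $r$, such that the values $v_j=\int\psi(a_j)\,d\nu_j$ give a non-positive margin.

For $r=1$, the common mean and these values are feasible for the 1-neuron relaxation, and hence for the triangle relaxation. Both therefore fail.

For $r=2$, represent the common moment matrix of $(1,x)$ by Gram vectors. For each $j$, extend them by one vector, using a new orthogonal direction if necessary, to represent the moment matrix of $(1,x,\psi(a_j))$ under $\nu_j$. The resulting full Gram matrix is positive semidefinite. For a 1HL network, each remaining constraint of the semidefinite relaxation in [14] is a valid relation of degree at most two, involving the input and at most one unit. It therefore holds under the corresponding $\nu_j$. This relaxation has a feasible point of non-positive margin, so it fails too. ∎
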